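# Replicated Boltzmann Trees Lose Their Likelihood Traps Exactly up to Hidden Degree Four

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the likelihood traps of a sparse binary restricted Boltzmann machine disappear when every hidden vertex is replaced by several independently trained copies. On trees, enough copies remove the traps for all data exactly when every hidden degree is at most four. The positive half holds on every allowed graph. Eleven copies make each local maximum global, and thirty copies make each strict superlevel set path connected. Two copies remove the nonglobal local maxima when the hidden degrees are at most three. The main tool is a sum-of-squares identity that gives a maximum principle for a hidden unit with four inputs. At degree five we give, for every replication number $m\ge15$, an explicit full-support sample with a nonglobal local maximum behind a positive barrier. From degree six, the deficit can be kept close to $\log 2$ however many copies are used. In particular, sufficient width makes a fully connected machine free of traps for all data if and only if it has at most four visible units.

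## 1 The model and the replication threshold

Let $G$ be a finite bipartite graph of allowed connections between $n$ visible spins and some hidden spins, all with values in $\{-1,1\}$. Write $N(v)$ for the neighborhood of a hidden vertex $v$. The *replicated graph* $G^{(m)}$ replaces each $v$ by $m$ hidden vertices with neighborhood $N(v)$. Its restricted Boltzmann machine (RBM) has visible law

$$p_\theta(x)\propto e^{a\cdot x}\prod_v\prod_{j=1}^m\cosh s_{vj}(x),\qquad s_{vj}(x)=c_{vj}+\sum_{i\in N(v)}w_{vji}x_i. \tag{1}$$

All weights and biases are free real numbers, and the copies share no parameters. For a data law $q$ we maximize $\ell_q(\theta)=\mathbb E_q\log p_\theta(X)$. Local maxima are taken in this Euclidean parameter space and need not be strict. The *deficit* of $\theta$ is $\sup\ell_q-\ell_q(\theta)$.

Ferudun [1] showed that a tree of hidden degree three can have exponentially many nonglobal local maxima when $m=1$. Replication adds parameters to such a machine without enlarging any hidden neighborhood. We determine when this is enough to remove the traps.

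**Theorem 1.** *Suppose that every hidden vertex of $G$ has degree at most four, and let $q$ be any law on the visible spins.*

*(a) If $m\ge11$, every local maximum of $\ell_q$ on $G^{(m)}$ is global. If all hidden degrees are at most three, $m\ge2$ suffices.*

*(b) If $m\ge30$, every nonempty set $\{\theta:\ell_q(\theta)>\lambda\}$ is path connected.*

The graph may have cycles, and the constants do not depend on its size. The value two in (a) is optimal by [1]. Part (b) also excludes bad regions that run off to infinity and contain no local maximum.

**Theorem 2.** *Let $T$ be a tree with a hidden vertex of degree at least five, and let $m\ge15$. There are a full-support empirical law $q$, a nonglobal local maximum $\theta^*$ on $T^{(m)}$, and $\gamma>0$ such that every path from $\theta^*$ to a point of higher likelihood meets $\{\ell_q\le\ell_q(\theta^*)-\gamma\}$.*

*If $T$ has only one hidden vertex, the Hessian at $\theta^*$ is negative definite. If some hidden degree is at least six and $m\ge31$, the deficit can be made larger than any given number below $\log2$.*

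**Corollary 3.** *For a tree $T$, the following are equivalent.*

1. *Every hidden degree is at most four.*
2. *For all sufficiently large $m$ and all $q$, every local maximum on $T^{(m)}$ is global.*
3. *For all sufficiently large $m$ and all $q$, every nonempty strict superlevel set on $T^{(m)}$ is path connected.*

When $T$ has one hidden vertex, $T^{(m)}$ is the fully connected RBM with $n$ visible and $m$ hidden units, and the first condition reads $n\le4$.

## 2 A maximum principle on the four-cube

Pair functions on $\{-1,1\}^d$ by $\langle f,g\rangle=\sum_xf(x)g(x)$, and write $x_S=\prod_{i\in S}x_i$. Let $E_I$ be the span of the characters $x_S$ with $S\subseteq I$ and $|S|\ge2$. Put $E=E_{\{1,\dots,d\}}$, and let $\Pi$ be the orthogonal projection onto $E$. Thus $E$ is the orthogonal complement of the affine functions, and $\dim E\le11$ for $d\le4$. We often use the fact that every function of a single spin is affine.

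A hidden unit is an affine function $s=c+w\cdot x$. Its *support* is $I=\{i:w_i\ne0\}$, and its *feature* is $\varphi(s)=\Pi\log\cosh s\in E_I$. For $\delta\in E$ define

$$\Phi(s)=\langle\delta,\varphi(s)\rangle.$$

The first two derivatives of $\Phi$ in affine directions $L,L'$ are

$$d\Phi_s(L)=\langle\delta,L\tanh s\rangle,\qquad H_s(L,L')=\langle\delta,LL'\operatorname{sech}^2s\rangle. \tag{2}$$

Write $\delta_I$ for the marginal obtained by summing $\delta$ over the spins outside $I$. It vanishes exactly when $\delta\perp E_I$.

### 2.1 What criticality says about the residual

**Lemma 4.** *Let $s$ have support $I$, and suppose that $d\Phi_s$ vanishes on the affine functions of the spins in $I$.*

*(a) If $|I|\le3$, then $\delta_I=0$.*

*(b) If $|I|=d=4$ and $H_s=0$, then $\delta=0$.*

*Proof.* Passing to the marginal, assume $I=\{1,\dots,d\}$. Since $e^{\pm s}\operatorname{sech}s=1\pm\tanh s$, the function $\delta\operatorname{sech}s$ is orthogonal to $Le^{\pm s}$ for every affine $L$.

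All weights are nonzero, so the functions $\exp(\sum_i\sigma_iw_ix_i)$, $\sigma\in\{-1,1\}^d$, form a basis. Taking $L=1$ and $L=e^{\mp2w_ix_i}$ gives the basis elements with at most one minus sign or at most one plus sign. For $d\le3$ these are all of them, which proves (a).

In (b), $\mu=\delta\operatorname{sech}^2s$ is orthogonal to all polynomials of degree at most two. Hence $\mu=x_1x_2x_3x_4P$ with $P$ affine. The identity

$$e^{2s}\operatorname{sech}^2s=2+2\tanh s-\operatorname{sech}^2s$$

shows that $\mu e^{2s}$ is orthogonal to the affine functions.

After division by its nonzero total mass, $x_1x_2x_3x_4e^{2s}$ is a signed product measure. Its means are $k_i=\coth2w_i$, and its variances are $1-k_i^2\ne0$. Write $P=P_0+\sum_iP_i(x_i-k_i)$. Testing against $1$ and $x_i-k_i$ gives $P_0=0$ and $P_i(1-k_i^2)=0$. Thus $P=0$. $\square$

Applied to all $\delta\in E_I$, part (a) shows that $(c,(w_i)_{i\in I})\mapsto\varphi(s)\in E_I$ is a submersion at every unit with support $I$ of size at most three.

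### 2.2 Why four inputs cannot give a negative definite Hessian

**Lemma 5.** *Let $d=4$, and let $s$ be a critical point of $\Phi$. If $H_s$ is negative semidefinite, then $H_s=0$.*

*Proof.* Put $z_i=2c+2w_ix_i$ and

$$Q_i=\cosh z_i+\cosh\Big(2\sum_{k\ne i}w_kx_k\Big)=2\cosh s\,\cosh(z_i-s).$$

Then $Q_i\operatorname{sech}^2s=2\cosh z_i-2\sinh z_i\tanh s$. Both $\cosh z_i$ and $\sinh z_i$ are affine, so criticality gives

$$\langle\delta,Q_i\operatorname{sech}^2s\rangle=0. \tag{3}$$

Set $C_i=\cosh2w_i$, $\tau_i=\tanh2w_i$ and $C=\prod_iC_i$. The addition formula gives

$$C_i\cosh\Big(2\sum_{k\ne i}w_kx_k\Big)=C\Big(1+\sum_{k<l,\ k,l\ne i}\tau_k\tau_lx_kx_l\Big).$$

Each pair $k<l$ occurs for two values of $i$. Therefore

$$\sum_iC_iQ_i=C(\tau\cdot x)^2+C\sum_i(1-\tau_i^2)x_i^2+\sum_iC_i\Big(1+2\sinh^2\frac{z_i}2\Big). \tag{4}$$

The right side is a positive combination of squares $L^2$ of affine functions, and these functions include $1,x_1,\dots,x_4$. By (3), the same combination of the numbers $H_s(L,L)$ is zero. If $H_s$ is negative semidefinite, each such $L$ lies in its kernel. Hence $H_s=0$. $\square$

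### 2.3 Units confined to a face

When weights diverge, a unit can converge to one that acts only on a face of the cube. We need the corresponding statement for these limits.

**Lemma 6.** *Let $d\le4$ and $\delta\in E$, and let $Z$ be a proper face. Let $s$ be an affine function on $Z$ with nonzero weights on all free coordinates. If $s$ is a critical point of*

$$s\longmapsto\sum_{x\in Z}\delta(x)\log(1+e^{2s(x)})$$

*with negative semidefinite Hessian, then $\delta=0$ on $Z$.*

*Proof.* All sums in this proof are over $Z$. Criticality says that $\delta(1+\tanh s)$ is orthogonal to the affine functions. The Hessian is $L\mapsto\sum\delta L^2\operatorname{sech}^2s$.

If $\dim Z\le1$, every function is affine, and the claim follows.

If $\dim Z=2$, with free coordinates $x_1,x_2$, then $\delta(1+\tanh s)$ is a multiple of $x_1x_2$. The Hessian is the same multiple of $\sum x_1x_2(1-\tanh s)L^2$. This sum is positive at $L=x_1+x_2$ and negative at $L=x_1-x_2$, so the multiple is zero.

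If $\dim Z=3$, then $Z$ is a facet. Its indicator is affine, so $\sum\delta=0$. Use the notation of Lemma 5 for the three free coordinates, and put

$$R_0=\cosh2c+\cosh(2w\cdot x),\qquad R_i=e^{-z_i}(1+e^{2s}).$$

The functions

$$R_0\operatorname{sech}^2s=2e^{2c}-2\sinh2c\,(1+\tanh s),\qquad R_i\operatorname{sech}^2s=2e^{-z_i}(1+\tanh s)$$

are orthogonal to $\delta$. Since $C_ie^{2s-z_i}=C\prod_{k\ne i}(1+\tau_kx_k)$, expansion gives

$$R_0+\sum_iC_iR_i=C(1+\tau\cdot x)^2+C\sum_i(1-\tau_i^2)x_i^2+\cosh2c+\sum_iC_i\big(e^{-z_i/2}\big)^2. \tag{5}$$

As in Lemma 5, the Hessian vanishes. Hence $\delta\operatorname{sech}^2s=\nu x_1x_2x_3$ for a constant $\nu$. Finally,

$$0=\sum\delta(1+\tanh s)=4\nu e^{2c}\prod_i\sinh2w_i,$$

so $\nu=0$. $\square$

## 3 Excluding finite local maxima

We prove Theorem 1(a). As in [1], absorb the linear part of each $\log\cosh s_{vj}$ into the visible biases. This global change of coordinates replaces $a$ by a free vector $b$ and gives

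$$\ell_q=\Lambda\Big(b\cdot x+\sum_v\Psi_v\Big),\qquad\Psi_v=\sum_j\varphi(s_{vj}),\qquad\Lambda(f)=\mathbb E_qf-\log\sum_xe^{f(x)}. \tag{6}$$

The function $\Lambda$ is concave, with gradient $q-p_\theta$. Hidden vertices of degree at most one have zero features and may be discarded.

### 3.1 Reduction to one hidden vertex

At a local maximum, variation of $b$ shows that $q-p_\theta$ is orthogonal to the affine functions. If its marginal on every $N(v)$ vanishes, it is orthogonal to every possible argument of $\Lambda$ in (6). The maximum is then global by concavity.

Suppose instead that the marginal $\delta\in E$ on some $N(v)$ is nonzero. Let $d=|N(v)|$, freeze $b$ and the other hidden vertices, and drop the index $v$.

Call a change of $s_1,\dots,s_m$ *neutral* if it preserves $\Psi$. Fix an open neighborhood on which our point maximizes $\ell_q$. Every point of this neighborhood with the same $\Psi$ is again a local maximum, with the same $\delta$. At each such point, every $s_j$ is critical for $\Phi$. Moreover, with $H_j=H_{s_j}$ and $D_jL=\Pi(L\tanh s_j)$, the likelihood Hessian

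$$(L_1,\dots,L_m)\longmapsto\sum_jH_j(L_j,L_j)-\operatorname{Var}_{p_\theta}\Big(\sum_jD_jL_j\Big) \tag{7}$$

is negative semidefinite.

Call copy $j$ *flat* if $H_j=0$. Among the points just described, choose one that maximizes the number of nonflat copies plus the number of nonempty supports. Both properties of a copy persist under small perturbations. Consequently, *a flat copy stays flat under all sufficiently small neutral changes*. No support is empty, because turning on a single weight is neutral.

### 3.2 Copies with two nonzero weights

**Lemma 7.** *Let $s$ be a unit on $\{-1,1\}^2$ with both weights nonzero. Let $s'$ range over any neighborhood of $s$ in the fiber $\{\varphi(s')=\varphi(s)\}$. Then the functions $\tanh s'$, together with $1$, span all functions on the square. So do the functions $\operatorname{sech}^2s'$.*

*Proof.* Write $\varphi(s)=Jx_1x_2$ and $\kappa=e^{-4J}$. Since $w_1w_2\ne0$, we have $\kappa\ne1$. Let $T_1,T_2$ be the values of $\tanh s'$ at $\pm(1,1)$, and let $T_3,T_4$ be its values at $\pm(1,-1)$. By the addition formulas, the fiber is the subset of $(-1,1)^4$ given by

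$$T_1+T_2=\kappa(T_3+T_4),\qquad1+T_1T_2=\kappa(1+T_3T_4).$$

Indeed, the quotient of these equations says that $s'$ is affine, and the second equation then fixes $J$. In the coordinates $u=T_3+T_4$, $y=T_3-T_4$, $z=T_1-T_2$, the fiber is an open piece of the nonsingular quadric

$$-z^2+\kappa y^2+\kappa(\kappa-1)u^2+4(1-\kappa)=0. \tag{8}$$

A polynomial of degree at most two that vanishes on a nonempty open piece of this quadric is a constant multiple of the left side of (8).

If $\sum_ig_iT_i$ vanishes near $s$ on the fiber, it is therefore the zero polynomial in $u,y,z$. Hence $g$ is a multiple of $(1,1,-\kappa,-\kappa)$. The further condition $\sum_ig_i=0$ forces $g=0$.

If $2\sum_ig_i(1-T_i^2)$ vanishes there, its $uz$ and $uy$ coefficients give $g_1=g_2$ and $g_3=g_4$. It then equals

$$g_1(4-\kappa^2u^2-z^2)+g_3(4-u^2-y^2),$$

and must be $g_1$ times the left side of (8). The $y^2$ coefficient gives $g_3=-\kappa g_1$. The $u^2$ coefficient gives $2\kappa(\kappa-1)g_1=0$. Again $g=0$. $\square$

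Suppose that a copy has support $\{1,2\}$. Lemma 4 gives $\delta_{\{1,2\}}=0$. For any other index $k$ we can thus write $\delta_{\{1,2,k\}}=x_kg(x_1,x_2)$, with $\langle g,1\rangle=0$. Criticality in $w_k$ along the fiber gives $\langle g,\tanh s'\rangle=0$, so $g=0$.

Since $\delta\ne0$, we must have $d=4$ and $\delta=x_3x_4\tilde g(x_1,x_2)$ with $\tilde g\ne0$. By Lemma 7, an arbitrarily small neutral change makes

$$H_j(x_3,x_4)=4\langle\tilde g,\operatorname{sech}^2s'\rangle$$

nonzero. Hence *a support of size two requires $d=4$, and such a copy is not flat*.

### 3.3 Hidden degree at most three

If copy $j$ has support $\{i\}$, every change of its bias and its nonzero weight is neutral. The values $T_\pm=\tanh(c\pm w_i)$ are coordinates for these changes. With $A=(T_+-T_-)/2\ne0$, we have

$$D_jx_k=Ax_ix_k,\qquad H_j(x_k,x_k)=0,\qquad\langle\delta,x_ix_k\rangle=0\qquad(k\ne i). \tag{9}$$

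The last equation is criticality in $w_k$.

For $d\le3$, all supports are singletons, by Lemma 4 and Section 3.2. If $d=2$, then (9) contradicts $\delta\ne0$.

Let $d=3$ and $m\ge2$. After relabeling, the first copy has support $\{1\}$ and the second has support $\{1\}$ or $\{2\}$. By (9), $\delta=x_2x_3g(x_1)$ with $g\ne0$. A small neutral change therefore makes $H_1(x_2,x_3)\ne0$.

Also by (9), there is $L_2$ with $D_2L_2=-D_1x_2$ and $H_2(L_2,L_2)=0$. The semidefinite form (7) vanishes at $(x_2,L_2,0,\dots)$, so this vector lies in its kernel. Its pairing with $(x_3,0,\dots)$, however, is $H_1(x_2,x_3)\ne0$. This contradiction settles $d=3$.

### 3.4 Hidden degree four

Let $d=4$. By Lemma 4(b) and Section 3.2, the support of a flat copy has size one or three. We show that distinct flat copies have distinct supports.

Suppose first that two copies have support $I=\{1,2,3\}$. Then $\delta=x_4g(x_1,x_2,x_3)$ by Lemma 4. The second copy's feature map is a submersion to $E_I$, so it can compensate any small change of $c,w_1,w_2,w_3$ in the first copy.

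Criticality in $w_4$ now gives $\langle g,\tanh s\rangle=0$ for an open set of affine $s$ on the three-cube, and hence for all of them by analyticity. Limits of the functions $\tanh s$ include $1$ and $2\cdot\mathbf 1_z-1$ for every vertex $z$. Thus $g=0$, a contradiction.

Suppose next that copies $1$ and $2$ are flat with support $\{1\}$. Flatness persists as $T_\pm$ vary. Hence $\delta$ is orthogonal to $x_kx_l$ and $x_1x_kx_l$ for distinct $k,l\in\{2,3,4\}$. Together with (9), this gives $\delta=x_2x_3x_4g(x_1)$. For $L=x_2+x_3+x_4$, either copy satisfies

$$\varphi(s+\varepsilon L)=\varepsilon Ax_1L+O(\varepsilon^2),\qquad\Phi(s+\varepsilon L)=B\varepsilon^3+O(\varepsilon^4),$$

where

$$B=-16\sum_\pm g(\pm1)\,T_\pm(1-T_\pm^2).$$

The nonzero polynomial $B$ has no mixed monomials in $T_+,T_-$, so $B/A^3$ is not constant on any open set. After a small neutral change, $B_1/A_1^3\ne B_2/A_2^3$.

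Add $\varepsilon L/A_1$ to $s_1$ and $-\varepsilon L/A_2$ to $s_2$. The change $\Delta\Psi$ is $O(\varepsilon^2)$, so the likelihood changes by

$$\langle\delta,\Delta\Psi\rangle+O(\|\Delta\Psi\|^2)=\Big(\frac{B_1}{A_1^3}-\frac{B_2}{A_2^3}\Big)\varepsilon^3+O(\varepsilon^4).$$

This takes both signs, which is again a contradiction.

Now choose one direction $L_j$ for each copy.

- For a nonflat copy, Lemma 5 supplies $L_j$ with $H_j(L_j,L_j)>0$.
- For a flat copy with support $I$ of size three, Lemma 4 supplies $L_j$ with $D_jL_j=x_I$.
- For a flat copy with support $\{i\}$, equation (9) supplies $L_j$ with $D_jL_j=x_ix_{i+1}$, with indices modulo four.

By criticality, all the vectors $D_jL_j$ lie in the ten-dimensional space $E\cap\delta^\perp$. If $m\ge11$, there is a nontrivial relation $\sum_j\lambda_jD_jL_j=0$. The flat copies contribute distinct characters, so some nonflat copy has $\lambda_j\ne0$. The value of (7) at $(\lambda_jL_j)_j$ is then $\sum_j\lambda_j^2H_j(L_j,L_j)>0$. This contradiction proves Theorem 1(a). $\square$

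## 4 Connecting the superlevel sets

We prove Theorem 1(b). The main step frees eight copies of each hidden vertex while keeping $\Psi_v$ almost fixed. These copies then provide coordinates in which the likelihood is concave.

### 4.1 Mixture parameters and their boundary

For a hidden vertex of degree $d$ and $\omega=(\pi,\alpha,\beta)\in[0,1]\times[-1,1]^{2d}$, put

$$M_\omega(x)=(1-\pi)\prod_i(1+\alpha_ix_i)+\pi\prod_i(1+\beta_ix_i).$$

Let $\Omega$ be the relatively open subset of this box on which $M_\omega$ is everywhere positive. Define $\varphi(\omega)=\Pi\log M_\omega$. Interior points of the box correspond diffeomorphically to pairs $(u,s)$ through $M_\omega\propto e^{u\cdot x}\cosh s$, and then $\varphi(\omega)=\varphi(s)$.

Formula (6) thus extends $\ell_q$ continuously to configurations of copies in $\Omega$. It is enough to connect the extended superlevel sets. Indeed, a path in such a set can be pushed into the interior by a small contraction toward the center of each box. Interior endpoints are joined to their images by short segments.

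Let $\sigma_i=\operatorname{sign}(\beta_i-\alpha_i)$ and $I=\{i:\sigma_i\ne0\}$. We use three facts about $\Omega$.

*Idle copies.* Call $\omega$ idle if $\varphi(\omega)=0$, that is, if $M_\omega$ is a product. The covariance of spins $i\ne k$ under the mixture is $\pi(1-\pi)(\beta_i-\alpha_i)(\beta_k-\alpha_k)$. Hence $\omega$ is idle exactly when $\pi\in\{0,1\}$ or $|I|\le1$. In either case, moving $\alpha$ and $\beta$ linearly to $(1-\pi)\alpha+\pi\beta$ preserves $M_\omega$. From there the copy can be moved to $(0,0,0)$ while remaining idle.

*A piecewise linear penalty.* Define $R(f)=\sum_{i<k}|\langle f,x_ix_k\rangle|$. When all spins other than $x_i,x_k$ are fixed, the determinant of the resulting $2\times2$ slice of $M_\omega$ is a nonnegative multiple of $(\beta_i-\alpha_i)(\beta_k-\alpha_k)$. Each mixed difference of $\log M_\omega$ in $x_i,x_k$ therefore vanishes or has sign $\sigma_i\sigma_k$. Summing these differences, with or without signs, gives

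$$R(\varphi)=\langle\psi_\sigma,\varphi\rangle,\qquad|\langle\varphi,x_S\rangle|\le R(\varphi)\quad(|S|\ge2),\qquad\text{where }\psi_\sigma=\sum_{i<k}\sigma_i\sigma_kx_ix_k. \tag{10}$$

*Compactness.* Multiplying both mixture terms by $e^{u\cdot x}$ and renormalizing defines a continuous action of $\mathbb R^d$ on $\Omega$ that preserves $\varphi$. It moves any $\omega$ to a point where $\log M_\omega-\varphi(\omega)$ is constant. Since $M_\omega$ has average one, such a point satisfies $M_\omega\ge e^{-2\|\varphi\|_\infty}$. By (10), copies with bounded $R(\varphi)$ can thus be moved into a fixed compact subset of $\Omega$ without changing their features.

### 4.2 Freeing all but twenty-two copies

**Lemma 8.** *Let $d\le4$ and $\varepsilon>0$. From any point of $\Omega^m$ there is a path along which $\Psi=\sum_j\varphi(\omega_j)$ stays within $\varepsilon$ of its initial value, and at whose end at most $22$ copies are not idle.*

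*Proof.* Let $y$ be the initial value of $\Psi$. Let $\mathcal C$ be the path component of the initial point in the open set $\{\|\Psi-y\|<\varepsilon\}$. It is both open and closed in that set. Choose positive numbers $r_1,\dots,r_m$ that are linearly independent over $\mathbb Q$, and put

$$F=\|\Psi-y\|^2+\eta\sum_jr_jR(\varphi(\omega_j)).$$

Take $\eta>0$ so small that $F<\varepsilon^2$ at the initial point. A minimizing sequence for $F$ in $\mathcal C$ can be moved, within $\mathcal C$, into a compact subset of $\Omega^m$. Any limit point satisfies $\|\Psi-y\|^2\le\inf_{\mathcal C}F<\varepsilon^2$. Hence $F$ attains its minimum on $\mathcal C$. We show that a minimizer has the required property.

For a non-idle copy $j$, vary only $\pi$ and those $\alpha_i,\beta_i$ with $i\in I$ that lie in $(-1,1)$. Small variations preserve its sign vector. Write $\psi_j$ for the corresponding function in (10), and put

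$$\delta^j=-2(\Psi-y)-\eta r_j\psi_j\in E.$$

At the minimizer, copy $j$ is critical for $\langle\delta^j,\varphi\rangle$ under these variations. The second derivative of $F$ along a simultaneous variation is

$$2\Big\|\sum_j\varphi_j'\Big\|^2-\sum_j\langle\delta^j,\varphi_j''\rangle.$$

Suppose that twelve copies each had a direction with $\langle\delta^j,\varphi_j''\rangle>0$. Scaling these directions by the coefficients of a linear relation among the $\varphi_j'\in E$ would make the second derivative negative. Thus all but at most eleven non-idle copies have a negative semidefinite Hessian for $\langle\delta^j,\varphi\rangle$.

For each of these remaining copies we find an integer-valued function $g_j$ with

$$\langle\delta^j,g_j\rangle=0,\qquad\langle\psi_j,g_j\rangle\ne0. \tag{11}$$

The spins outside $I$ factor out of $M_\omega$. The two mixture components are then supported on faces that cover the $I$-cube. There are three cases.

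1. *Both faces are the whole cube.* The feature is $\varphi(s)$ with support $I$, and $s$ varies freely among the affine functions of those spins. Lemmas 4 and 5 give $\delta^j_I=0$. Take $g_j=x_ix_k$ with distinct $i,k\in I$.

2. *Both faces are proper.* They are opposite facets $x_i=\pm1$. The feature is $\sum_{k\in I\setminus\{i\}}u_kx_ix_k$, with freely varying coefficients. Criticality allows $g_j=x_ix_k$.

3. *Exactly one face $Z$ is proper.* Exchanging components, assume that it belongs to $\beta$. The feature is $\Pi(\mathbf 1_Z\log(1+e^{2s}))$, where $s$ varies freely and has nonzero weights on the free coordinates of $Z$. Lemma 6 gives $\delta^j_I=0$ on $Z$. The vertex $(\sigma_i)_{i\in I}$ lies in $Z$, and $\psi_j$ is positive there. Take $g_j$ to be the indicator of $\{x_i=\sigma_i\text{ for all }i\in I\}$.

Equation (11) says that

$$-2\langle\Psi-y,\Pi g_j\rangle=\eta r_j\langle\psi_j,g_j\rangle,$$

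where the last factor is a nonzero integer. The vectors $\Pi g_j$ have rational Walsh coefficients. Any twelve of them would satisfy a nontrivial rational relation, and so would the corresponding $r_j$. There are therefore at most eleven remaining copies, and at most $22$ non-idle copies in all. $\square$

### 4.3 A convex family reached by every component

Partition the $d$-cube into its $2^{d-1}\le8$ edges in direction $x_1$, and let $h$ be a positive function on the cube. For each edge $Z$, the function $1+\mathbf 1_Z(e^h-1)$ is proportional to some $M_\omega$ with $\alpha=0$. This $\omega$ depends smoothly on $h$ and has feature $\Pi(\mathbf 1_Zh)$. If $h$ is replaced by $th$ and $t\downarrow0$, it converges to an idle point with $\pi=0$. One copy per edge thus produces the total feature $\Pi h$.

Let $m\ge30$, and start at any point of $\{\ell_q>\lambda\}$. Treat the hidden vertices one at a time. Lemma 8, with small $\varepsilon$, provides eight idle copies without leaving the superlevel set. The following steps preserve $\Psi_v$ exactly.

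First assign one idle copy to each edge. Choose paths in $\Omega$ that take all the other copies to $(0,0,0)$; such paths exist through the interior of the box. Let $f_t$ be the resulting change in their total feature, and fix $K>\max_t\|f_t\|_\infty$.

Next raise $h$ from $0$ to $K$ through constant functions, for which $\Pi h=0$. Then follow the chosen paths with $h=K-f_t$.

Finally, an edge can be handed to an idle copy by using $(1-t)h$ on the old copy and $th$ on the new one. Repeating this places the edges on copies $1,\dots,2^{d-1}$ in a fixed order, with all other copies at $(0,0,0)$.

Every point of the superlevel set is thus joined within it to a single family, continuously parametrized by $b$ and positive functions $h_v$. On this family the likelihood is the concave function $\Lambda(b\cdot x+\sum_v\Pi h_v)$. Its superlevel set is convex, which proves Theorem 1(b). $\square$

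The map $h\mapsto\Pi h$ is a submersion onto $E$. By the implicit function theorem, a small change of $h$ compensates a small push of the edge copies into the interior. Eight finite copies therefore represent every element of $E$. In particular, if $m\ge8$ and $q$ has full support, the global maximum is attained at finite parameters.

## 5 Barriers from degree five

We prove Theorem 2. Let $x_1,\dots,x_d$ be neighbors of a hidden vertex $v$, where $d\in\{5,6\}$, and put $S=x_1+\dots+x_d$.

### 5.1 From one unit to any number of copies

Suppose that $t>0$ and that $\delta$ is a function of $|S|$ on the $d$-cube satisfying

$$\langle\delta,1\rangle=\langle\delta,S\tanh tS\rangle=0,\qquad d^2\mu_0<\mu_2<0, \tag{12}$$

where $\mu_k=\langle\delta,S^k\operatorname{sech}^2tS\rangle$. By symmetry, $\delta\in E$ and $s^*=tS$ is critical for $\Phi$. The eigenvalues of $H_{s^*}$ are

$$\mu_0,\qquad\frac{\mu_2}d,\qquad\frac{d^2\mu_0-\mu_2}{d(d-1)},$$

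on the bias, the common weight direction and the weight vectors of sum zero, respectively. All three are negative.

If $v$ has further neighbors, extend $\delta$ by the uniform law on them. Each further weight has zero first derivative, second derivative $\mu_0$ and no mixed terms. Thus there are $r,\nu>0$ such that

$$\Phi(s)\le\Phi(s^*)-\nu\|s-s^*\|^2\qquad(\|s-s^*\|\le r). \tag{13}$$

Define $\theta^*$ by giving every copy of $v$ the value $s^*$ and setting all other parameters to zero. Its law $p^*$ is proportional to $\cosh^m(tS)$. Let $q$ be a positive law whose marginal on $x_1,\dots,x_d$ differs from that of $p^*$ by $\varepsilon\delta$, with $\varepsilon>0$, and whose other spins are independent and uniform.

In a tree, any other hidden vertex shares at most one neighbor with $v$. The marginal of $q-p^*$ on its neighborhood therefore vanishes. Writing $q=(q-p^*)+p^*$ gives, for every $\theta$,

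$$\ell_q(\theta)-\ell_q(\theta^*)=\varepsilon\sum_{j=1}^m\big(\Phi(s_{vj})-\Phi(s^*)\big)-\operatorname{KL}(p^*\|p_\theta). \tag{14}$$

By (13), no improvement is possible while all copies of $v$ remain within distance $r$ of $s^*$. When the first copy reaches that distance, the loss is at least $\gamma=\varepsilon\nu r^2$. This proves local maximality and the barrier statement.

If $v$ is the only hidden vertex, the sum in (14) has a negative definite Hessian in all weights and hidden biases. The KL term has a positive semidefinite Hessian, whose restriction to the visible biases is the positive definite covariance matrix of $p^*$. The full likelihood Hessian is therefore negative definite. In this case the trap persists under all sufficiently small changes of the data.

Montúfar and Ay [3, Corollary 2] show that $2^{d-1}-1$ hidden units approximate every law on $d$ binary variables arbitrarily well. For $m\ge2^{d-1}-1$, the deficit of $\theta^*$ is consequently $\operatorname{KL}(q\|p^*)>0$. It remains to solve (12) and choose $q$.

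### 5.2 An exact sample with five inputs

Take $d=5$ and $t=\log(1+\sqrt2)$, and use the following values.

| $\lvert S\rvert$ | 1 | 3 | 5 |
|---|---|---|---|
| Number of states | 20 | 10 | 2 |
| $\cosh(tS)/\sqrt2$ | 1 | 5 | 29 |
| $\sinh(t\lvert S\rvert)$ | 1 | 7 | 41 |
| $\delta$ at each state | $-13$ | $55$ | $-145$ |
| Observations at each state | $1$ | $14\cdot5^m+55$ | $14\cdot29^m-145$ |

Then

$$\langle\delta,1\rangle=-260+550-290=0,\qquad\sqrt2\,\langle\delta,S\tanh tS\rangle=-260+2310-2050=0,$$

and

$$\mu_0=\tfrac12\Big(-260+22-\tfrac{10}{29}\Big)=-\tfrac{3456}{29},\qquad\mu_2=\tfrac12\Big(-260+198-\tfrac{250}{29}\Big)=-\tfrac{1024}{29}.$$

Thus (12) holds. The counts in the last row are $14(\cosh(tS)/\sqrt2)^m+\delta$. They are positive integers, and their relative frequencies have the form required in Section 5.1. This proves the first two assertions of Theorem 2.

### 5.3 A deficit independent of the width

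Take $d=6$. The four functions

$$1,\qquad S\tanh tS,\qquad\operatorname{sech}^2tS,\qquad S^2\operatorname{sech}^2tS$$

are linearly independent on the cube. Indeed, multiplying a nontrivial combination by $\cosh^2tS$ gives a nonzero function $P_0(S)+P_+(S)e^{2tS}+P_-(S)e^{-2tS}$, with polynomial degrees at most $2,1,1$. By Rolle's theorem it has at most six real zeros, whereas $S$ takes seven values.

There is therefore a solution $\delta_t$ of (12) with $\mu_2=6\mu_0<0$. Normalize it by $\|\delta_t\|_\infty=1$. If $e^t$ is rational, so are the values of $\delta_t$ and $p^*$.

The function $\delta_t$ is orthogonal to $1$, to $t^{-1}S\tanh tS=S^2+O(t^2)$, and to

$$(S^2-6)\operatorname{sech}^2tS+6-(1+6t^2)\,t^{-1}S\tanh tS=-\tfrac23t^2S^4+O(t^4).$$

Every limit of $\delta_t$ as $t\downarrow0$ is thus a function of $|S|$ orthogonal to $1,S^2,S^4$. Such functions form a line, spanned by $x_1\cdots x_6$. Along a subsequence, $\delta_t\to\pm x_1\cdots x_6$.

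Fix $m\ge31$ and a rational $\rho\in(0,1)$. On the six-cube put $q=p^*+\rho\delta_t/64$. As $t\downarrow0$, the law $p^*$ tends to the uniform law. Hence $q$ is a full-support empirical law for small $t$ with $e^t$ rational, and

$$\operatorname{KL}(q\|p^*)\longrightarrow\frac{(1+\rho)\log(1+\rho)+(1-\rho)\log(1-\rho)}2.$$

The right side tends to $\log2$ as $\rho\uparrow1$. This completes the proof of Theorem 2. $\square$

For these data, the set $\{\ell_q>\ell_q(\theta^*)-\gamma\}$ is not path connected. Corollary 3 now follows from Theorems 1 and 2.

## 6 Scope, prior work and verification

The question comes from the hidden-degree threshold in [1]. That paper constructs flat nonglobal maxima at degree three. It also reports from [2] that none exist at degree two and that one exists at degree four. Its change of visible-field coordinates and its mixture coordinates are used above. Theorems 1 and 2 show that replication moves the first degree admitting a trap from three to five.

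Seigal and Montúfar [5] describe the model with three visible and two hidden units and study its likelihood optima on the model boundary. By Theorem 1(a), a nonglobal local optimum of that model has no finite parameter representative. Representing one cube edge by one hidden unit is the device of Montúfar and Ay [3], and Montúfar and Rauh [6] develop the representation of interaction models by hidden units. The sign property behind (10) is the supermodularity of two-component mixtures studied by Allman, Rhodes, Sturmfels and Zwiernik [4].

The form $H_s$ is the RBM analogue of the matrix with which Fukumizu and Amari [7] decide whether duplicating a neuron preserves a local minimum. The passage from one unit to $m$ copies in Section 5.1 follows that idea. Venturi, Bandeira and Bruna [8] exclude spurious valleys in wide feedforward networks, and Nguyen [9] proves connectedness of their sublevel sets. Freeing redundant units and then using convexity is a familiar strategy from such work, where linear output weights do the freeing. An RBM has no output weights, and Theorem 2 shows that the conclusion can then fail at arbitrarily large width. Lemma 8 supplies a replacement up to degree four.

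Zimmermann, Grillo, Balakin and Loho [10] obtain a different dichotomy for ReLU networks with planar teacher features. In their setting, spurious minima can persist at every large width but are removed by a linear skip connection. We know of no earlier occurrence of the identities (4) and (5) or of the resulting threshold for RBMs.

The constants $11$ and $30$ are not claimed to be optimal. The data in Theorem 2 depend on $m$, as is sufficient to contradict a guarantee for all data. The degree-five deficit decays exponentially in $m$, and we do not know whether this decay is unavoidable. At degree six we bound the deficit uniformly, but not the barrier height. The negative result is proved for trees, since overlapping neighborhoods in a general graph impose further constraints on the residual. No convergence rate for a training algorithm is asserted.

No step relies on numerical evidence. The calculations were done by hand and have not been machine checked.
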